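\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\Geom}{\mathrm{Geometric}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\La}{\Lambda}
\newcommand{\vae}{\varepsilon}

\begin{document}

\title{\large\bf A LOCAL LIMIT THEOREM AND TOTAL VARIATION BOUNDS FOR FIRST EXIT TIMES OF MONOTONE MARKOV PROCESSES, WITH APPLICATIONS TO FALSE ALARMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the first exit time from $[0,A]$ of a stochastically monotone discrete-time Markov process on $[0,\infty)$. Suppose only that the process started at zero has a limiting distribution with unbounded support. We prove that, for every fixed initial state, the exit time becomes geometric as $A\to\infty$ in three senses: in total variation, in relative error over the whole tail, and in relative error for individual probabilities after an initial period that is negligible compared with the mean. Neither Harris recurrence nor a quasi-stationary distribution is needed. These results follow from explicit inequalities for a fixed threshold, two of which have the best possible leading constant. For the CUSUM and Shiryaev--Roberts procedures with i.i.d.\ observations and finite positive Kullback--Leibler information, the total variation error has exact order $(\log A)/A$.
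\end{abstract}

\section{Introduction}

Let $\{X(n)\}$, $n=0,1,\dots$, be a stochastically monotone Markov process on $[0,\infty)$, and let $N_A$ be the first time it exceeds $A$. Pollak and Tartakovsky (2009) showed that $p_AN_A$ converges to the unit exponential law, together with its moment generating function, where $p_A$ is the one-step exit probability under the quasi-stationary distribution. They assumed Harris recurrence, a right-continuous kernel, a stationary distribution of full support, and the existence of quasi-stationary limits. Their theorem gives no rate. It also does not determine the order of $\Pb(N_A=n)$, although in change detection $p_A$ is used as the probability of a false alarm at a given time.

The usual route to an exponential limit is regeneration, which covers positive Harris chains (Glynn, 2011). Error bounds are known under other assumptions. Aldous and Brown (1992, 1993) bound the tail and the density for reversible chains started in equilibrium; see Berestycki, Hermon and Teyssier (2026) for a recent refinement. Fernandez, Manzo, Nardi and Scoppola (2015) bound tails without reversibility, assuming fast recurrence to a reference state. Stein's method gives total variation bounds for discrete chains (Pek\"oz, 1996; Daly and Lef\`evre, 2023), which are useful when visits to the target do not cluster. Auer and Zweim\"uller (2023) prove local limit theorems for hitting times in probability preserving systems. Under a stationary start the mass function of a hitting time is monotone, a property that is lost when the initial state is fixed.

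In this paper we keep the monotonicity assumption of Pollak and Tartakovsky and replace all the others by a single weaker one: the process started at zero has a limiting distribution with unbounded support. We strengthen their conclusion to a local limit theorem and to convergence in total variation, with explicit errors. No reversibility, irreducibility, mixing rate or moment condition is imposed. To our knowledge these conclusions are new even under the original hypotheses.

Section~2 states the results and Section~3 proves them. Section~4 contains remarks. Section~5 shows that the bounds are sharp, gives a null recurrent example, and finds the exact rate for two detection procedures.

\section{Main Results}

Let $\{X(n)\}$ be a time-homogeneous Markov process on $[0,\infty)$, and write $\Pb^x$ for its law when $X(0)=x$.

\begin{definition}
The process is \emph{stochastically monotone} if $\Pb^x(X(1)>y)$ is nondecreasing in $x$ for every $y$. No continuity is required.
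\end{definition}

For $A>0$ and $0\le x\le A$, let $N_A^x=\min\{n\ge1:X(n)>A\}$ with $X(0)=x$. Put
\[
L_A=\Eb N_A^0,\qquad p_A=1-\lim_{n\to\infty}\Pb(N_A^0>n)^{1/n},\qquad
t(y)=\Eb^0\min\{n\ge0:X(n)\ge y\}.
\]
The limit exists by submultiplicativity. The law $\Geom(p)$ gives mass $p(1-p)^{n-1}$ to $n\ge1$, and $\dTV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

The errors are expressed through the process reflected at $A$. Let $S=[0,A]\cup\{*\}$, where $*$ is a point above $A$. Let $\chi(y)=y$ for $y\le A$ and $\chi(y)=*$ for $y>A$. The \emph{reflected process} $Y$ moves from $y\in S$ according to the law of $\chi(X(1))$ under $\Pb^{y\wedge A}$. If $L_A<\infty$, it has a unique stationary distribution $\pi_A$ (Lemma~\ref{basic}). Set $t(*)=L_A$ and
\[
m_A=\int_S t(y)\,\pi_A(dy),\qquad \Delta_A=p_Am_A .
\]
Finally, let $b_A$ be the value of $t$ at the smallest $y\in S$ with $\pi_A\{z:z>y\}\le1/4$.

The first theorem concerns a fixed threshold and assumes no recurrence.

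\begin{theorem}\label{th1}
Let $X$ be stochastically monotone and let $L_A<\infty$. Then $L_A-m_A<1/p_A\le L_A$. If $\Delta_A<1$, the following hold for every $x\in[0,A]$.

\textbf{(i)} For all $n\ge0$,
\[
1-p_At(x)\le\frac{\Pb(N_A^x>n)}{(1-p_A)^n}\le\frac1{1-\Delta_A}.
\]

\textbf{(ii)} $\dTV\big(N_A^x,\Geom(p_A)\big)\le\Delta_A+\pi_A\{*\}\,t(x)\le(1+t(x))\Delta_A$.

\textbf{(iii)} If $\Delta_A\le1/200$, then for all $n\ge1$,
\[
\left|\frac{\Pb(N_A^x=n)}{p_A(1-p_A)^{n-1}}-1\right|
\le10^3\,\big(1+b_A+t(x)\big)\left(\Delta_A+e^{-n/(180m_A)}\right).
\]

\textbf{(iv)} If $H_A$ is any quasi-stationary distribution on $[0,A]$, then $\Pb^{H_A}(X(1)>A)=p_A$.
\end{theorem}

By monotonicity, $\Pb^0(X(n)\le y)$ decreases in $n$ to a right-continuous limit $H(y)$.

\begin{theorem}\label{th2}
Let $X$ be stochastically monotone and assume:

\textbf{C.} $H(y)<1$ for all $y$, and $H(y)\to1$ as $y\to\infty$.

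\noindent Then $L_A<\infty$ for all $A$. As $A\to\infty$, we have $b_A=O(1)$,
\begin{equation}\label{mH}
m_A\le\int\min\{t(y),L_A\}\,H(dy)=o(L_A),
\end{equation}
and $p_A\le\Delta_A\to0$. Moreover, for every fixed $x\ge0$:

\textbf{(i)} Both $\dTV\big(N_A^x,\Geom(p_A)\big)$ and $\sup_{n\ge0}|(1-p_A)^{-n}\Pb(N_A^x>n)-1|$ are $O(\Delta_A)$.

\textbf{(ii)} Let $n_A/m_A\to\infty$; for instance, $n_A=\vae/p_A$ with any fixed $\vae>0$. Then, uniformly in $n\ge n_A$ and $k\ge1$,
\[
\frac{\Pb(N_A^x=n)}{p_A(1-p_A)^{n-1}}\to1,\qquad
\frac{\Pb(N_A^x\le n+k\mid N_A^x>n)}{1-(1-p_A)^k}\to1 .
\]

\textbf{(iii)} $p_AN_A^x$ is asymptotically $\mathrm{Exponential}(1)$, and $\Eb\exp\{sp_AN_A^x\}\to1/(1-s)$ for all $s<1$.
\end{theorem}

Condition C1 of Pollak and Tartakovsky (2009) implies C, and by Theorem~\ref{th1}(iv) their standardizing constant equals $p_A$. Their Theorem~1 is therefore contained in Theorem~\ref{th2}(iii).

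Here is the idea behind the proof. A process started at $0$ needs on average $t(y)$ steps to reach level $y$, and from then on it exits at least as fast as one started at $y$. So a head start $y$ is worth at most $t(y)$ steps, and a typical head start is worth at most $m_A$ steps out of about $1/p_A$. This controls the tails. To reach individual probabilities we use the fact that the reflected process regenerates at $*$, even if $X$ never regenerates.

\section{Proof}

Until the proof of Theorem~\ref{th2} we fix $A$ with $L_A<\infty$, drop the subscript $A$, and let $\Pb^y$ refer to the reflected process. Write $R$ for its kernel, $\pi(\phi)=\int\phi\,d\pi$, and
\[
\rho=1-p,\qquad q=\pi\{*\},\qquad \theta=\min\{n\ge0:Y(n)=*\}.
\]
If $Y(0)=x\le A$, then $\theta$ has the law of $N^x$. For every $y\in S$, $t(y)$ is the mean of $\min\{n\ge0:Y(n)\ge y\}$ under $\Pb^0$. In particular, $t$ is nondecreasing and bounded by $L$ on $S$.

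\begin{lemma}\label{basic}
(a) Copies of $Y$ with ordered initial states can be constructed so that they stay ordered. Hence, for bounded nondecreasing $\phi$, the function $R^n\phi$ is nondecreasing, and $R^n\phi(0)$ is nondecreasing in $n$.

(b) Under any initial law, two bounded nonincreasing functions of $(Y(0),\dots,Y(n))$ are nonnegatively correlated.

(c) $R^n(y,\cdot)$ converges in total variation to a unique stationary law $\pi$, geometrically fast and uniformly in $y$. Also $q>0$.
\end{lemma}

\begin{proof}
Generate $Y(0)$ and each transition by applying quantile functions to independent uniform variables. The path is then nondecreasing in the initial state and in each uniform variable. This gives (a). It also gives (b), because monotone functions (in the same direction) of independent variables are nonnegatively correlated (Esary, Proschan and Walkup, 1967). Since $L<\infty$, there is $k$ with $R^k(y,\{*\})\ge R^k(0,\{*\})>0$ for all $y$. Doeblin's theorem gives (c).
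\end{proof}

The next lemma makes the head start argument precise. It uses the monotonicity of solutions of Poisson's equation (cf.\ Glynn and Infanger, 2022).

\begin{lemma}\label{head}
Let $\phi\ge0$ be bounded and nondecreasing on $S$. Let $\sigma$ be an integrable stopping time of a filtration in which $Y$ is Markov with kernel $R$. For every $y\in S$,
\begin{align}
\sum_{j\ge0}\big[R^j\phi(y)-R^j\phi(0)\big]&\le\pi(\phi)\,t(y),\label{h1}\\
\Eb^y\sum_{0\le n<\sigma}\phi(Y(n))&\le\pi(\phi)\,[\Eb^y\sigma+t(y)],\label{h2}\\
L\,\Pb^y(\theta\le\sigma)&\le\Eb^y\sigma+t(y).\label{h3}
\end{align}
\end{lemma}

\begin{proof}
Let $g$ be bounded and nondecreasing. Start $Y$ at $0$ and apply optional stopping at the first time that $Y\ge y$. This shows that
\begin{equation}\label{drift}
Rg\le g+c\ \text{ on }[0,A]\quad\Longrightarrow\quad g(y)\le g(0)+c\,t(y)\ \text{ for all }y\in S.
\end{equation}

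First let $g(y)$ be the left side of \eqref{h1}. By Lemma~\ref{basic}, $g$ is bounded and nondecreasing, $g(0)=0$, and $g-Rg=\phi-\pi(\phi)$. So \eqref{drift} gives \eqref{h1}. Optional stopping gives
\[
\Eb^y\sum_{n<\sigma}[\phi(Y(n))-\pi(\phi)]=g(y)-\Eb^yg(Y(\sigma))\le g(y),
\]
which proves \eqref{h2}.

Next let $g(y)=L-\Eb^y\theta$. This function increases from $g(0)=0$ to $g(*)=L$, and $Rg=g+1$ on $[0,A]$. Thus $g\le t$, and
$L\,\Pb^y(\theta\le\sigma)\le\Eb^yg(Y(\theta\wedge\sigma))\le t(y)+\Eb^y\sigma$.
\end{proof}

\begin{lemma}\label{rate}
We have $\Pb(N^0>n)\ge\rho^n$ and $L-m+1\le1/p\le L$. Consequently $m\ge1$, $p\le\Delta$ and $q\le\Delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{basic}(a), $\Pb(N^0>n)$ is submultiplicative. Fekete's lemma gives $\Pb(N^0>n)\ge\rho^n$, and summation gives $p>0$ and $1/p\le L$.

By stationarity and Lemma~\ref{basic}(b), $a_n=\Pb^\pi(\theta\ge n)$ is supermultiplicative. So $a_n^j\le a_{nj}\le\Pb(N^0\ge nj)$, and letting $j\to\infty$ gives $a_n\le\rho^n$. Hence $\Eb^\pi\theta\le1/p-1$. On the other hand, \eqref{h3} with $\sigma=\theta$ gives $\Eb^\pi\theta\ge L-m$. Finally $qL\le m$, so $q\le m/L\le\Delta$.
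\end{proof}

From now on $\Delta<1$, so that $\rho>0$.

\begin{lemma}\label{eig}
There is a nonincreasing $h:S\to[0,1]$ with $h(0)=1$, $h(*)=0$ and
\begin{equation}\label{Rh}
Rh=\rho h+\rho h(A)\One_{\{*\}}.
\end{equation}
It satisfies
\begin{equation}\label{hprop}
h\ge1-pt,\qquad \pi(h)\ge1-\Delta,\qquad qh(A)=p\,\pi(h)/\rho>0,
\end{equation}
and, for $x\le A$ and $n\ge0$,
\begin{equation}\label{sand}
\rho^nh(x)\le\Pb(N^x>n)\le\rho^nh(x)/R^nh(x).
\end{equation}
\end{lemma}

\begin{proof}
For $x\le A$ let $Qf(x)=\Eb^x[f(Y(1));Y(1)\ne*]$. For $0<s<1/\rho$ let $G_s(x)=\sum_{n\ge0}s^n\Pb(N^x>n)$. This function is finite and nonincreasing, and $G_s=1+sQG_s$. By Lemma~\ref{rate}, $G_s(0)\to\infty$ as $s\uparrow1/\rho$. By Helly's theorem, $G_s/G_s(0)$ converges at every point of $[0,A]$ along some sequence $s\uparrow1/\rho$. The limit $h$ satisfies $Qh=\rho h$ by dominated convergence. Setting $h(*)=0$ gives \eqref{Rh}.

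Apply \eqref{drift} to $g=-h$ with $c=p$ to get $h\ge1-pt$. Integrating this inequality and \eqref{Rh} against $\pi$ gives the rest of \eqref{hprop}. Lastly, $\rho^nh(x)=\Eb^x[h(Y(n));\theta>n]$. The right side is at most $\Pb^x(\theta>n)$, and by Lemma~\ref{basic}(b) it is at least $R^nh(x)\,\Pb^x(\theta>n)$.
\end{proof}

We now decompose paths at their last visit to $*$. Related representations of hitting times in finite chains appear in Brown (1990) and Fill and Lyzinski (2014). For $x\le A$ put
\[
u_i=\Pb(N^A>i),\qquad v_j(x)=R^j(x,\{*\}),\qquad z_j(x)=v_j(x)-v_{j-1}(x),
\]
where $N^A$ is the exit time from the initial state $A$. Note that $\sum_{j\ge1}z_j(x)=q$ and $z_j(0)\ge0$. Let $E_{k,l}$ be the set of paths that visit $*$ at some time in $[k,l]$.

\begin{lemma}\label{last}
For $0\le k<n$,
\[
D_{k,n}:=\Pb^x(E_{k+1,n})-\Pb^x(E_{k,n-1})=\sum_{j=k+1}^nz_j(x)u_{n-j}.
\]
In particular, $D_{0,n}=\Pb(N^x=n)$ and $D_{n-1,n}=z_n(x)$.
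\end{lemma}

\begin{proof}
Since $R(*,\cdot)=R(A,\cdot)$, splitting at the last visit gives $\Pb^x(E_{k,l})=\sum_{j=k}^lv_j(x)u_{l-j}$. Shift the index by one in the expression for $\Pb^x(E_{k,n-1})$ and subtract.
\end{proof}

The remaining three lemmas are needed only for part (iii). They quantify the overtaking argument of Pollak and Tartakovsky (2009, Lemma~4).

A \emph{pair started at $y$} consists of $\{Y(n)\}_{n\ge0}$ with $Y(0)=y$ and an independent process $\{Y'(n)\}_{n\ge1}$ with kernel $R$ and an arbitrary law of $Y'(1)$. Its overtaking time is
\[
\tau=\min\{n\ge1:Y'(n)\ge Y(n)\}.
\]
Given the past up to a finite stopping time $i$, the future is a pair started at $Y(i)$. On $\{\tau>i\}$ its overtaking time is $\tau-i$.

\begin{lemma}\label{over}
We have $b\le4m$. For every pair started at $y$,
\[
\Eb\tau\le4+4b+t(y),\qquad \Pb(\tau>n)\le2e^{-n/(90m)}.
\]
\end{lemma}

\begin{proof}
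For $k\ge1$ let $y_k$ be the smallest point of $S$ with $\pi\{z>y_k\}\le2^{-k}$. Then $\pi\{z\ge y_k\}\ge2^{-k}$, and $y_k=*$ for large $k$. Writing $m$ as the integral of $t$ over the quantiles of $\pi$, we get
\begin{equation}\label{quant}
t(y_1)\le2m,\qquad b=t(y_2)\le4m,\qquad \sum_{k\ge1}2^{-k-1}t(y_k)\le m.
\end{equation}
By monotonicity and stationarity, for $y\le y_1$ and all $j$,
\begin{equation}\label{half}
\Pb^y(Y(j)>y_2)\le\pi\{z>y_2\}/\pi\{z\ge y_1\}\le1/2.
\end{equation}

Fix an integer $K$. Let $V\le K$ be the supremum, over all pairs, of the expected number of times $0\le n<\tau\wedge K$ with $Y(n)\le y_1$. By stopping at the first such time, we may restrict the supremum to pairs started at $y\le y_1$. For such a pair let $T=\min\{n\ge1:Y'(n)\ge y_2\}$. Then $\Eb T\le1+b$. Since $T$ is independent of $Y$, \eqref{half} gives $\Pb(\tau>T)\le1/2$. Hence $V\le1+b+V/2$, that is, $V\le2+2b$.

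For any pair, \eqref{h2} with $\phi=\One_{\{z>y_1\}}$ now gives
\[
\Eb(\tau\wedge K)\le2+2b+\tfrac12\big[\Eb(\tau\wedge K)+t(y)\big].
\]
Rearranging and letting $K\to\infty$ proves the bound on $\Eb\tau$.

Next, start $Y$ at or below $y_{k+1}$, and let $\sigma$ be the first time $n\ge0$ with $Y(n)\le y_k$. By \eqref{h2} with $\phi=\One_{\{z>y_k\}}$,
\[
\Eb(\sigma\wedge K)\le2^{-k}\big[\Eb(\sigma\wedge K)+t(y_{k+1})\big],
\]
so $\Eb\sigma\le2^{1-k}t(y_{k+1})$. Sum over $k$ and use \eqref{quant}: from any state, the mean time until $Y\le y_1$ is at most $8m$. Therefore every pair has
\[
\Eb\tau\le8m+4+4b+t(y_1)\le30m.
\]
With $\ell=\lceil60m\rceil\le61m$, Markov's inequality and iteration give $\Pb(\tau>n)\le2^{-\lfloor n/\ell\rfloor}\le2e^{-n/(90m)}$.
\end{proof}

Put
\[
U(y)=4+4b+2t(y),\qquad \lambda=1+\frac1{44m}.
\]
Then $\Eb\tau+t(y)\le U(y)$ and $\log\lambda\ge1/(45m)$. Also $\pi(U)\le22m$, so $(\lambda-1)\pi(U)\le1/2$.

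\begin{lemma}\label{weight}
For every pair started at $y$, every bounded nondecreasing $\phi\ge0$ and every $k\ge0$,
\begin{gather}
\Eb\sum_{0\le n<\tau}\lambda^n\phi(Y(n))\le2\pi(\phi)U(y),\label{w1}\\
\Gamma_k:=\Pb\big(Y(i)=*\text{ for some }k\le i<\tau\big)\le2pU(y)\lambda^{-k-1}.\label{w2}
\end{gather}
\end{lemma}

\begin{proof}
Fix $K$, and let $\Psi<\infty$ be the supremum of $U(y)^{-1}\Eb\sum_{n<\tau\wedge K}\lambda^n\phi(Y(n))$ over all $y$ and all pairs started at $y$. Insert $\lambda^n=1+(\lambda-1)\sum_{i=1}^n\lambda^{n-i}$ and condition at time $i$. Using \eqref{h2} first for $\phi$ and then for $U$, we obtain
\begin{align*}
\Eb\sum_{n<\tau\wedge K}\lambda^n\phi(Y(n))
&\le\pi(\phi)U(y)+(\lambda-1)\Psi\,\Eb\sum_{i<\tau}U(Y(i))\\
&\le\big[\pi(\phi)+\Psi/2\big]U(y).
\end{align*}
Thus $\Psi\le2\pi(\phi)$, and letting $K\to\infty$ gives \eqref{w1}.

Apply \eqref{h3} at time $k$ and use $1/L\le p$. This gives $\Gamma_k\le p\,\Eb[U(Y(k));\tau>k]$. In particular $\Gamma_k\le\Gamma_0\le pU(y)$, and by \eqref{w1},
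\[
\sum_{j\ge0}\lambda^j\Gamma_j\le2p\,\pi(U)U(y)\le\frac{pU(y)}{\lambda-1}.
\]
Since $\Gamma_j$ is nonincreasing, it follows that $(\lambda^{k+1}-1)\Gamma_k\le pU(y)$. Adding $\Gamma_k\le pU(y)$ proves \eqref{w2}.
\end{proof}

\begin{lemma}\label{est}
For $x\le A$, $0\le k<n$ and $i\ge1$,
\[
|D_{k,n}|\le2pU(x)\lambda^{-k-1},\qquad
\sum_{j\ge1}\lambda^j|z_j(x)|\le5qU(x),\qquad
R^ih(A)\ge\pi(h)-2e^{-i/(90m)}.
\]
\end{lemma}

\begin{proof}
Given the past at time $\tau$, the process $Y'$ is at least as likely as $Y$ to visit $*$ during $[k\vee\tau,l]$. So for every pair and $1\le k\le l$,
\begin{equation}\label{comp}
\Pb(Y\in E_{k,l})-\Pb(Y'\in E_{k,l})\le\Pb\big(Y(i)=*\text{ for some }i\in[k,l]\text{ with }i<\tau\big).
\end{equation}
We use two pairs started at $x$. In the first, $Y'(1)=x$, and the left side of \eqref{comp} for the window $[k+1,n]$ equals $D_{k,n}$. In the second, $Y'(1)$ has law $R^2(x,\cdot)$, and for $k\ge1$ the left side for the window $[k,n-1]$ equals $-D_{k,n}$. Since $D_{0,n}\ge0$, the first claim follows from \eqref{w2}.

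Taking one-point windows, the positive part of $z_j(x)$ is at most $\Pb(Y(j)=*,\tau>j)$ for the first pair. Its negative part is at most $\Pb(Y(j-1)=*,\tau>j-1)$ for the second. So \eqref{w1} with $\phi=\One_{\{*\}}$ bounds the sum in the second claim by $2(1+\lambda)qU(x)\le5qU(x)$.

Finally, take $Y(0)=A$ and let $Y'(1)$ have law $\pi$. Since $h$ is nonincreasing, conditioning at $\tau$ gives $\Eb[h(Y'(i))-h(Y(i));\tau\le i]\le0$. Hence $\pi(h)-R^ih(A)\le\Pb(\tau>i)$, and Lemma~\ref{over} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1} (i) and (iv)]
The bounds on $1/p$ are in Lemma~\ref{rate}. The lower bound in (i) follows from \eqref{hprop} and \eqref{sand}. For the upper bound, use $\Pb(N^x>n)\le\Pb(N^0>n)$, then \eqref{sand} and $R^nh(0)\ge\pi(h)\ge1-\Delta$.

A quasi-stationary distribution with one-step exit probability $p'$ satisfies $H_AQ=(1-p')H_A$. Hence $(1-p')\int h\,dH_A=\rho\int h\,dH_A$. Since $h\ge h(A)>0$ on $[0,A]$, we get $p'=p$.
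\end{proof}

\begin{proof}[Proof of Theorem \ref{th1} (ii)]
We first treat $x=0$ by finding a common minorant of the two mass functions. Let
\[
g_n=h(A)\sum_{j=1}^nz_j(0)\rho^{n-j}\ge0 .
\]
By \eqref{sand}, $u_i\ge h(A)\rho^i$. Lemma~\ref{last} therefore gives $g_n\le\Pb(N^0=n)$.

Let $d_n=R^nh(0)-R^{n+1}h(0)$, which is nonnegative by Lemma~\ref{basic}(a). By \eqref{Rh}, $d_0=p$ and $d_n=\rho d_{n-1}-\rho h(A)z_n(0)$. Solving this recursion gives $d_n=p\rho^n-\rho g_n$. Hence also $g_n\le p\rho^{n-1}$. By \eqref{hprop},
\[
\dTV\big(N^0,\Geom(p)\big)\le1-\sum_{n\ge1}g_n=1-\frac{qh(A)}p=1-\frac{\pi(h)}\rho\le\Delta .
\]

For general $x$ let $e_j=v_j(x)-v_j(0)\ge0$. Since $u_0=1$ and $u_i$ is nonincreasing, Lemma~\ref{last} gives
\[
\Pb(N^x=n)-\Pb(N^0=n)=e_n+\sum_{j=1}^{n-1}e_j(u_{n-j}-u_{n-j-1})\le e_n .
\]
Sum the positive parts and apply \eqref{h1} to $\phi=\One_{\{*\}}$. This yields $\dTV(N^x,N^0)\le q\,t(x)$. The triangle inequality and $q\le\Delta$ finish the proof.
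\end{proof}

\begin{proof}[Proof of Theorem \ref{th1} (iii)]
Write $r=\Pb(N^x=n)/(p\rho^{n-1})$, $\vae=e^{-n/(180m)}$, $U=U(x)$ and $c_j=z_j(x)/q$. Thus $\sum c_j=1$ and $\sum\lambda^j|c_j|\le5U$. Since $p\le\Delta\le1/200$,
\[
\log\frac1\rho\le\frac p{1-p}\le\frac{200\Delta}{199m}\le\frac1{199m}.
\]
Hence $1/\rho=\lambda^\alpha$ with $0<\alpha\le46\Delta<1$. By concavity,
\begin{equation}\label{conc}
\rho^{-j}\le\lambda^j,\qquad \rho^{-j}-1\le46\Delta\lambda^j .
\end{equation}

Suppose $n<360m$. Lemma~\ref{est} with $k=0$ gives $r\le2U\rho^{-n}\le13U$. Since $\vae>e^{-2}$, we get $|r-1|\le100U\vae$.

Now suppose $n\ge360m$, so that $\vae\le e^{-2}$. Let $k=\lfloor n/2\rfloor$ and $w_i=qu_i/(p\rho^{i-1})$. By \eqref{hprop} and \eqref{sand}, $\pi(h)\le w_i\le\pi(h)/R^ih(A)$. For $i\ge n/2$, Lemma~\ref{est} gives $R^ih(A)\ge\pi(h)-2\vae\ge1/2$. Therefore
\[
|w_i-1|\le\Delta+4\vae\qquad(i\ge n/2).
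\]
By Lemma~\ref{last},
\[
r-1=\sum_{j\le k}c_j\rho^{-j}(w_{n-j}-1)+\sum_{j\le k}c_j(\rho^{-j}-1)-\sum_{j>k}c_j+\frac{D_{k,n}}{p\rho^{n-1}} .
\]
By \eqref{conc} and Lemma~\ref{est}, the absolute values of the four terms are at most
\[
5U(\Delta+4\vae),\qquad 230U\Delta,\qquad 5U\lambda^{-n/2}\le5U\vae,\qquad
2Ue^{-n/(90m)+n/(199m)}\le2U\vae .
\]
So $|r-1|\le U(235\Delta+27\vae)$. In both cases the claim follows from $U\le4(1+b+t(x))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Since $H(A)<1$, there is $k$ with $\Pb^x(X(k)>A)\ge\Pb^0(X(k)>A)>0$ for all $x$. Hence $L_A<\infty$ for every $A$, and $t$ is finite everywhere. Also $L_A\to\infty$, because $N_A^0\uparrow\infty$.

Start $X$ and $Y$ at $0$ and generate them from the same uniform variables. By induction $Y(n)\le\chi(X(n))$. Therefore $\pi_A\{z>y\}\le1-H(y)$ for $y\le A$. This shows that $b_A\le t(\beta)$ whenever $H(\beta)\ge3/4$ and $A\ge\beta$. Since $t(\chi(y))=\min\{t(y),L_A\}$, it also gives the inequality in \eqref{mH}. The integral there is $o(L_A)$ by dominated convergence. By Lemma~\ref{rate}, for large $A$,
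\[
p_A\le\Delta_A\le\frac{m_A}{L_A-m_A}\to0.
\]

Part (i) and the first limit in (ii) now follow from Theorem~\ref{th1}. For the second limit, sum the first over the window and divide by $\Pb(N_A^x>n)$, using (i). The weak limit in (iii) follows from (i). Finally, with $a=e^{sp_A}$ and $s<1$, part (i) gives
\[
\Eb a^{N_A^x}=1+(a-1)\sum_{n\ge0}a^n\Pb(N_A^x>n)
=1+\frac{(a-1)(1+O(\Delta_A))}{1-a(1-p_A)}\to\frac1{1-s}.\qedhere
\]
\end{proof}

\section{Remarks}

1. In practice $L_A$ is easier to evaluate than $p_A$. If $p'\le p$, the mass function of $\Geom(p')$ is at least $p'/p$ times that of $\Geom(p)$. Since $1/(p_AL_A)\ge1-m_A/L_A$, replacing $p_A$ by $1/L_A$ in the geometric law of Theorem~\ref{th1}(ii) adds at most $m_A/L_A\le\Delta_A$ to the bound.

2. Inequality \eqref{mH} turns tail estimates into rates. Suppose that C holds and that $t(y)H\{[y,\infty)\}\le K$ for all $y$. Then $H\{t>s\}\le K/s$. Hence $m_A\le1+K\log L_A$, and $\Delta_A=O(p_A\log(1/p_A))$.

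3. The bounds are not attained by every process. For example, an i.i.d.\ sequence has an exactly geometric exit time. The numerical constants in Theorem~\ref{th1}(iii) have not been optimized.

\section{Examples and Applications}

\subsection{Example 1: Success Runs and Sharpness}

Let $X(n)=(1+X(n-1))\xi_n$, where the $\xi_n$ are i.i.d.\ and equal to $0$ or $1$ with probability $1/2$ each. Let $A$ be an integer. Then $H\{k\}=2^{-k-1}$, $t(k)=2^{k+1}-2$ and $L_A=t(A+1)$. By \eqref{mH}, $m_A\le A+2$, and so $Ap_A\to0$.

Since $N_A^0>A$ surely, the ratio in Theorem~\ref{th1}(i) at $x=0$, $n=A$ is at least $1+Ap_A$. The distance in Theorem~\ref{th1}(ii) at $x=0$ is at least $1-(1-p_A)^A\sim Ap_A$. Comparing with $\Delta_A\le(A+2)p_A$, we obtain
\[
\sup_n\frac{\Pb(N_A^0>n)}{(1-p_A)^n}-1\ \sim\ \dTV\big(N_A^0,\Geom(p_A)\big)\ \sim\ \Delta_A .
\]
Thus the coefficient $1$ of $\Delta_A$ cannot be lowered in either upper bound. Also $\Pb(N_A^0=n)=0$ for $n\le m_A-2$, so the local limit theorem must in general exclude an initial period of order $m_A$.

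\subsection{Example 2: A Null Recurrent Process}

Consider the chain on the nonnegative integers that moves from $k$ to $k+1$ with probability $(k+1)/(2k+4)$, moves to $k-1$ with probability $1/2$ if $k\ge1$, and otherwise stays at $k$. Let a noninteger state move as its integer part does. This process is stochastically monotone. It is null recurrent, with reversible measure $1/(k+1)$, so C fails.

The birth-and-death formula for mean passage times gives $t(k+1)-t(k)=2(k+2)\sum_{i=0}^k(i+1)^{-1}$. Hence $t(k)\sim k^2\log k$. For integer $A$, the stationary law of $Y\wedge A$ is proportional to $1/(k+1)$ on $\{0,\dots,A\}$. So $m_A=O(A^2)$, while $L_A\sim A^2\log A$. Therefore $\Delta_A=O(1/\log A)$, and parts (i) and (ii) of Theorem~\ref{th1} still give convergence, at this rate.

\subsection{Applications to Sequential Change-Point Detection}

Let $\La_1,\La_2,\dots$ be the likelihood ratios of i.i.d.\ observations, and suppose that no change occurs. The Shiryaev--Roberts and CUSUM statistics are, respectively,
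\begin{equation}\label{stat}
X(n)=(1+X(n-1))\La_n,\qquad X(n)=\max\{1,X(n-1)\}\La_n ,
\end{equation}
and $N_A^x$ is the run length to false alarm. Its asymptotic exponentiality goes back to Yakir (1995) and Khan (1995). We now find the exact order of the error. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants as $A\to\infty$.

\begin{theorem}\label{th3}
Let $\La_n\ge0$ be i.i.d.\ with $\Eb\La_1=1$, $\Pb(\La_1=1)<1$ and $\Eb\La_1\log^+\La_1<\infty$. For either statistic in \eqref{stat} and every fixed $x\ge0$, we have $p_A\asymp1/A$ and
\[
\dTV\big(N_A^x,\Geom(p_A)\big)\asymp\sup_{n\ge0}\left|\frac{\Pb(N_A^x>n)}{(1-p_A)^n}-1\right|\asymp\frac{\log A}A .
\]
There are also $c,C>0$, depending on $x$ and the law of $\La_1$, such that for all large $A$ and all $n\ge1$,
\[
\left|\frac{\Pb(N_A^x=n)}{p_A(1-p_A)^{n-1}}-1\right|\le C\left(\frac{\log A}A+e^{-cn/\log A}\right).
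\]
\end{theorem}

\begin{proof}
Both processes are stochastically monotone, and the first dominates the second pathwise. Let $\Pi_n=\La_1\cdots\La_n$ and $\gamma=\Eb\sqrt{\La_1}<1$. Under $\Pb_k$, let the $\La_i$ be independent, with the original law for $i<k$ and the law $y\,\Pb(\La_1\in dy)$ for $i\ge k$. The latter law is stochastically larger than the former.

\emph{The mean.} For both statistics $X(n)-n$ is a supermartingale, so $L_A\ge A$. For an upper bound it suffices to treat CUSUM with $A\ge1$. Let $\sigma=\min\{n\ge1:\Pi_n\notin(1,A]\}$. The statistic restarts whenever it is at most $1$, so Wald's identity gives $L_A=\Eb\sigma/\Pb(\Pi_\sigma>A)$. Here $\Eb\sigma\le\sum_{n\ge0}\gamma^n$.

Under $\Pb_1$, $\log\Pi_n$ is a random walk with finite positive mean. Such a walk stays positive forever with some probability $\eta>0$, and its overshoots over nonnegative levels form a tight family (Asmussen, 2003, Ch.~VIII). Choose $K$ so that each overshoot exceeds $K$ with probability at most $\eta/2$. Then
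\[
\Pb(\Pi_\sigma>A)=\Eb_1[1/\Pi_\sigma;\Pi_\sigma>A]\ge\frac{\eta e^{-K}}{2A}.
\]
Thus $L_A\asymp A$ and $t(y)=O(1+y)$ for both statistics.

\emph{Upper bounds.} Started at $0$, the Shiryaev--Roberts statistic at time $n$ has the law of $\Pi_1+\dots+\Pi_n$. So both statistics are stochastically smaller than $\Sigma=\sum_{k\ge1}\Pi_k$. Since $\min\{A,\Pi_k\}\le\sqrt{A\Pi_k}$,
\[
\Eb\min\{A,\Sigma\}\le\sum_{k\ge1}\min\{1,\sqrt A\,\gamma^k\}=O(\log A).
\]
In particular $\Sigma<\infty$ almost surely. Also $H(A)<1$, because $L_A<\infty$. Hence C holds, and \eqref{mH} gives $m_A=O(\log A)$. Theorems~\ref{th1} and~\ref{th2} now give $p_A\asymp1/A$ and all the upper bounds.

\emph{Lower bounds.} Let $J=\Eb_1\log^+\La_1\in(0,\infty)$ and $n=\lfloor(\log A)/(2J)\rfloor$. The Shiryaev--Roberts statistic is $X(j)=\sum_{k=1}^ja_k\La_k\cdots\La_j$, with $a_1=1+x$ and $a_k=1$ for $k>1$. Writing $N=N_A^x$ and changing measure, we get
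\[
A\,\Pb(N\le n)\le\Eb[X(N);N\le n]=\sum_{k=1}^na_k\Pb_k(k\le N\le n)\le(x+n)\Pb_1(N\le n).
\]
Moreover, $\max_{j\le n}X(j)\le(x+n)\exp\{\sum_{i\le n}\log^+\La_i\}$. By the law of large numbers, this bound is $A^{1/2+o(1)}$ in $\Pb_1$-probability. Hence $\Pb_1(N\le n)\to0$, and $\Pb(N\le n)=o((\log A)/A)$. The same holds for CUSUM, which stops no earlier. Since $1-(1-p_A)^n\asymp(\log A)/A$, we conclude that
\[
\Pb(N>n)-(1-p_A)^n\asymp(\log A)/A.
\]
This gives both lower bounds.
\end{proof}

It follows that the local false alarm probability $\Pb(N_A^x\le n+k\mid N_A^x>n)$ is asymptotic to $1-(1-p_A)^k$ as soon as $n/\log A\to\infty$. This holds for every window length $k$, including $k=1$.

Theorem~\ref{th3} includes discrete observations, for which Harris recurrence can fail. Suppose that $\La_1$ is positive and takes countably many values. Then the Shiryaev--Roberts statistic can reach only countably many states from any given state, and each state can be reached from only countably many others. So the process is not irreducible on $[0,\infty)$ with respect to any measure.

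\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D.\,J. and Brown, M. (1992). Inequalities for rare events in time-reversible Markov chains I. In \emph{Stochastic Inequalities}, IMS Lecture Notes 22, 1--16.

Aldous, D.\,J. and Brown, M. (1993). Inequalities for rare events in time-reversible Markov chains II. \emph{Stochastic Process. Appl.} 44, 15--25.

Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd ed. Springer.

Auer, M. and Zweim\"uller, R. (2023). Local limit theorems for hitting times and return times of small sets. arXiv:2312.14581.

Berestycki, N., Hermon, J. and Teyssier, L. (2026). Stationary hitting times on vertex-transitive graphs. arXiv:2601.03864.

Brown, M. (1990). Error bounds for exponential approximations of geometric convolutions. \emph{Ann. Probab.} 18, 1388--1402.

Daly, F. and Lef\`evre, C. (2023). On geometric-type approximations with applications. arXiv:2309.07611.

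Esary, J.\,D., Proschan, F. and Walkup, D.\,W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.

Fernandez, R., Manzo, F., Nardi, F.\,R. and Scoppola, E. (2015). Asymptotically exponential hitting times and metastability: a pathwise approach without reversibility. \emph{Electron. J. Probab.} 20, 1--37.

Fill, J.\,A. and Lyzinski, V. (2014). Hitting times and interlacing eigenvalues: a stochastic approach using intertwinings. \emph{J. Theoret. Probab.} 27, 954--981.

Glynn, P.\,W. (2011). On exponential limit laws for hitting times of rare sets for Harris chains and processes. \emph{J. Appl. Probab.} 48A, 319--326.

Glynn, P.\,W. and Infanger, A. (2022). Solutions of Poisson's equation for stochastically monotone Markov chains. Preprint.

Khan, R.\,A. (1995). Detecting changes in probabilities of a multi-component process. \emph{Sequential Anal.} 14, 375--388.

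Pek\"oz, E.\,A. (1996). Stein's method for geometric approximation. \emph{J. Appl. Probab.} 33, 707--713.

Pollak, M. and Tartakovsky, A.\,G. (2009). Asymptotic exponentiality of the distribution of first exit times for a class of Markov processes with applications to quickest change detection. \emph{Theory Probab. Appl.} 53, 430--442. arXiv:math/0609780.

Yakir, B. (1995). A note on the run length to false alarm of a change-point detection policy. \emph{Ann. Statist.} 23, 272--281.

\endgroup
\end{document}
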